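\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\se}{\sigma_\eps^2}
\newcommand{\su}{\sigma_{u\eps}}
\newcommand{\tO}{\widetilde O}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Exact Risk and Second-Order Optimality of\\ Complete Subset Averaging with Many Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the complete subset averaging two-stage least squares (CSA-2SLS) estimator of Lee and Shin (2021). We derive an approximate mean squared error (MSE) with a finite-sample bound on its distance from the exact MSE of the estimator projected on a bounded parameter set. The result allows heteroskedasticity, weak instruments and any subset size, and the subsets need not approximate the first stage. It contains the main theorem of Lee and Shin as a special case. We then account for the data-driven choice of the subset size. Minimizing their estimated MSE can be optimal in the usual sense and yet inflate the exact second-order MSE by the factor $1+\sqrt{2/\pi}\,|\mathrm{corr}(u_i,\eps_i)|$. For one endogenous regressor and a normal structural error, we construct feasible weights over subset sizes that avoid this loss. Their exact MSE, in excess of the efficiency bound, is asymptotically no larger than that of the best subset size.
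\end{abstract}

\section{Introduction}

When many instruments are available, the two-stage least squares (2SLS) estimator pays for a richer first stage with a larger bias. A standard way to balance the two is to minimize an approximate mean squared error (MSE) obtained from the expansion of Nagar (1959). Donald and Newey (2001) choose the number of instruments in this way. Kuersteiner and Okui (2010) choose averaging weights, Okui (2011) a shrinkage factor, and Carrasco (2012) a regularization parameter. Lee and Shin (2021), henceforth LS, average the first stage over all subsets of $k$ out of $K$ instruments and choose $k$. Their main theorem gives the approximate MSE of this complete subset averaging (CSA) estimator.

That theorem assumes homoskedasticity, strong instruments, $k\to\infty$ and $k^2/N\to0$. It also assumes that a typical subset of size $k$ recovers the whole first stage in the limit. These conditions leave out the small subsets that are chosen in practice: in every simulation design reported by LS, the median minimizer of their criterion is $k=1$. Two further gaps are shared with the other papers above. The remainder of the expansion is bounded only in probability. Optimality means, following Li (1987), that the formula for fixed $k$ is nearly minimized at the selected $\wh k$, which is not a statement about the MSE of the estimator that uses $\wh k$.

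This paper makes three contributions. First, Theorem \ref{T1} gives an approximate MSE without any of the five conditions just listed. Under eight moments, it also bounds the distance from the exact MSE at every sample size. Second, Theorem \ref{T2} gives a feasible estimator whose exact MSE, including the effect of every data-driven step, satisfies a second-order oracle inequality with leading constant one. Third, Theorem \ref{T3} shows that optimality in the sense of Li does not imply this property. The rule of LS can exceed the best second-order MSE by nearly 80 percent, and so can that of Donald and Newey.

Our construction rests on the following observation. Remove from the endogenous regressor its projection on the structural error. Under normality what remains is independent of that error. Theorem \ref{T1} places no restriction on the first stage, so it can be applied conditionally on this purged regressor. Minimizing the conditional MSE does at least as well as any fixed $k$. The purged regressor must be estimated, and we smooth the minimization enough to make this step negligible at second order.

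Two limitations should be kept in mind. Since 2SLS need not have moments, our exact MSEs refer to estimators projected on a bounded parameter set. Also, Theorem \ref{T2}, unlike Theorem \ref{T1}, requires one endogenous regressor and a normal homoskedastic structural error. It therefore reaches a stronger conclusion than the optimality theorem of LS under a different set of assumptions.

Among related papers, the closest recent one is Ma, Navjeevan and Salahub (2026). They derive a scale-invariant approximate MSE for a fixed list of consistent Lasso first stages and prove optimality in the sense of Li. They point out that their result does not rank candidates by exact MSE. Our criterion has the same ratio form as theirs and uses the same estimates of the error moments, but it is evaluated at the purged regressor. Donald, Imbens and Newey (2009) allow heteroskedasticity for efficient GMM. For ordinary 2SLS, Chao and Swanson (2007) approximate the MSE under many weak instruments, Phillips and Liu-Evans (2021) allow skewed errors, and Sargan (1974) studies when Nagar moments approximate exact ones. Purging the regressor is the device behind the tests of Kleibergen (2002) and Moreira (2003). Exponential weighting is familiar from Buckland, Burnham and Augustin (1997) and Leung and Barron (2006), and the effect of selection on risk from Leeb and P\"otscher (2005). We know of no earlier second-order oracle inequality for the exact MSE of 2SLS with a data-driven first stage.

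Section 2 sets up the model. Section 3 presents the MSE approximation and the optimality result. Section 4 treats homoskedastic errors and near ties between subset sizes. All proofs are in the Appendix.

\section{Model and Estimator}

The model is
\[
y_i=X_i'\beta+\eps_i,\qquad X_i=f_i+u_i,\qquad f_i=E[X_i|z_i],\qquad i=1,\dots,N,
\]
where $X_i$ has $d_1$ endogenous and $d_2$ exogenous entries and $d=d_1+d_2$ is fixed. We stack the observations into $y,X,f,u,\eps$. All probabilities are conditional on the exogenous variables $z_1,\dots,z_N$, and $\|\cdot\|$ is the Frobenius norm.

There are $K$ excluded instruments. Let $Z_m^k$ contain the $m$th subset of size $k$ together with the included exogenous variables, and let $P_m^k$ be the projection on its columns. The size $k\ge1$ ranges over a set $\mathcal K$ for which all $Z_m^k$ have full column rank. Thus $|\mathcal K|\le N-d_2$, although $K$ may exceed $N$. The CSA-2SLS estimator is
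\[
\wh\beta_k=(X'P^kX)^{-1}X'P^ky,\qquad P^k=\binom Kk^{-1}\sum_m P_m^k ,
\]
with an arbitrary value if the inverse does not exist. Note that $0\le P^k\le I$ and $\tr P^k=k+d_2$. Let $\mathcal B$ be a compact convex set containing $\beta$, and let $\bar\beta_k$ be the point of $\mathcal B$ nearest to $\wh\beta_k$. The exact MSE is
\[
\MSE(k)=E[(\bar\beta_k-\beta)(\bar\beta_k-\beta)'].
\]

Put $H=f'f/N$ and $P_f=f(f'f)^{-1}f'$. Under homoskedasticity write $\se=E\eps_i^2$ and $\su=E[u_i\eps_i]$. Theorem 1 of LS states that $N(\wh\beta_k-\beta)(\wh\beta_k-\beta)'$ equals, up to $o_p(\tr S(k))$, a matrix with mean $\se H^{-1}+S(k)$, where
\begin{equation}\label{LS}
S(k)=H^{-1}\Big[\su\su'\frac{k^2}{N}+\se\frac{f'(I-P^k)(I-P_f)(I-P^k)f}{N}\Big]H^{-1}.
\end{equation}

\section{Subset Size Choice and Optimality in Exact MSE}

We first approximate the MSE for a given subset size. We then use the approximation to construct weights over subset sizes.

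\subsection{Approximate MSE and Its Error}

Throughout, $\bar C$ is a fixed constant.

\begin{assumption}\label{A1}
The pairs $(\eps_i,u_i)$ are independent across $i$, have mean zero, and satisfy $E\eps_i^4+E\|u_i\|^4\le\bar C$.
\end{assumption}

Let $\Sigma_i=E[u_iu_i']$, $\sigma_i=E[u_i\eps_i]$ and $m_i=E[u_i\eps_i^2]$, and let $a_i'$ be the $i$th row of $P^kf$. Define
\begin{align*}
G_k&=f'P^kf+\sum_iP^k_{ii}\Sigma_i,\qquad b_k=G_k^{-1}\sum_iP^k_{ii}\sigma_i,\\
V_k&=G_k^{-1}\Big[\sum_i\Var\{(a_i+P^k_{ii}u_i)\eps_i\}+\sum_{i\ne j}(P^k_{ij})^2\big(\Sigma_iE\eps_j^2+\sigma_i\sigma_j'\big)\Big]G_k^{-1},\\
\Gamma_k&=G_k^{-1}\sum_i(a_im_i'+m_ia_i')G_k^{-1}a_ia_i'G_k^{-1}.
\end{align*}
Here $G_k=E[X'P^kX]$, and the bracket in $V_k$ is $\Var(X'P^k\eps)$. Our approximate MSE consists of a variance, a squared bias and a skewness correction:
\[
\Omega(k)=V_k+b_kb_k'-\Gamma_k-\Gamma_k'.
\]
With $g_k$ the smallest eigenvalue of $G_k$, its error is governed by
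\[
\tau_k=\frac{\tr P^k}{g_k},\qquad
\eta_k^2=\frac{\tr\{G_k^{-1}f'(P^k)^2f\}}{g_k}+\frac{\|P^k\|^2}{g_k^2}\le\frac{d+\tau_k}{g_k}.
\]

\begin{theorem}\label{T1}
Suppose that Assumption \ref{A1} holds, $g_k>0$ and $\tau_k\le\bar C$.
\begin{enumerate}
\item[(i)] There is a random matrix $Q(k)$ with $EQ(k)=\Omega(k)$ such that, along any sequence of designs and subset sizes with $\eta_k\to0$,
\[
(\wh\beta_k-\beta)(\wh\beta_k-\beta)'=Q(k)+O_p(\tau_k\eta_k^2).
\]
\item[(ii)] Suppose also that $E\eps_i^8+E\|u_i\|^8\le\bar C$, and that $\mathcal B$ has diameter at most $\bar C$ and contains the ball of radius $1/\bar C$ around $\beta+b_k$. Then, for every $N$, $K$ and $k$,
\[
\|\MSE(k)-\Omega(k)\|\le C\,\tau_k\eta_k^2 ,
\]
where $C$ depends only on $\bar C$ and $d$.
\end{enumerate}
Both statements hold with $P^k$ replaced by any nonrandom positive semidefinite matrix.
\end{theorem}

The bias is $O(\tau_k)$, while the error is $O(\tau_k^2/k)$. Whenever the bias is of exact order $\tau_k$, the error is thus a fraction $O(1/k)$ of the squared bias. If $g_k$ is of order $N$, the error is $O(k/N^2)$ for all $k$, including $k=1$.

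The condition $\tau_k\le\bar C$ does not require strong instruments. If $d_2=0$ and $\Sigma_i\ge I/\bar C$, it holds for every $f$, even $f=0$, and then $\eta_k\to0$ as soon as $k\to\infty$. When $d_2>0$, the same remark applies to the coefficients of the endogenous regressors. One subtracts from $P^k$ the projection on the included exogenous variables and uses the last sentence of the theorem.

\subsection{Implementation and Optimality}

Now let $d_1=1$. Included exogenous variables are removed by premultiplying the data by a matrix whose rows are an orthonormal basis of their orthogonal complement. This leaves the CSA-2SLS estimate of the remaining coefficient unchanged and preserves Assumption \ref{A2}(i) below. We therefore take $d=1$, so that $\tr P^k=k$.

Let $t_k^2=k^2+2\|P^k\|^2$. For $x\in\mathbb R^N$ and $\rho>0$ define
\[
\alpha_k(x,\rho)=\frac{x'P^kx}{\|P^kx\|^2+\rho t_k^2},\qquad
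I_k(x,\rho)=\alpha_k\,x'P^kx,\qquad \kappa_k(x,\rho)=\alpha_kt_k .
\]
We read $I_k$ as a precision and $\kappa_k$ as an effective number of instruments. Given a smoothing parameter $T$, set
\[
q_k=\max_{l\in\mathcal K}\frac{I_l-I_k}{T\rho(1+\kappa_k+\kappa_l)},\qquad
w_k(x,\rho)=\frac{(N^{1-q_k}-1)_+}{\sum_{l\in\mathcal K}(N^{1-q_l}-1)_+}.
\]
A maximizer of $I_k$ has $q_k=0$, so the weights are well defined. The estimator is computed in three steps.
\begin{enumerate}
\item Let $\wt k$ maximize $I_k(X,X'X/N)$, and put $\wt\eps=y-X\wh\beta_{\wt k}$.
\item Put $\wt\gamma=X'\wt\eps/\wt\eps'\wt\eps$, $\ \wt x=X-\wt\gamma\wt\eps\ $ and $\ \wt r=\wt\gamma^2\,\wt\eps'\wt\eps/N$.
\item Report $\wh\beta_w=\sum_kw_k(\wt x,\wt r)\bar\beta_k$.
\end{enumerate}
If a denominator vanishes, report any point of $\mathcal B$. No consistent estimate of $f$ is needed.

\begin{assumption}\label{A2}
\begin{enumerate}
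\item[(i)] $\eps\sim N(0,\se I)$ and $u=\gamma\eps+\zeta$, where $\se>0$ and $\gamma\ne0$ are fixed. The vector $\zeta$ is independent of $\eps$, and $Ee^{v'\zeta}\le e^{\bar C\|v\|^2}$ for all $v\in\mathbb R^N$.
\item[(ii)] $\mu:=f'f\le\bar CN$, and $\beta$ is a fixed interior point of the fixed interval $\mathcal B$.
\item[(iii)] Put $r=\gamma^2\se$, $I_*=\max_kI_k(f,r)$ and $\nu=\min\{I_*,\mu-I_*\}$. Both $T$ and $\sqrt\nu/T$ grow faster than every power of $\log N$.
\end{enumerate}
\end{assumption}

Part (i) covers jointly normal errors, and it lets $\zeta$ be non-normal, heteroskedastic and dependent. The choice $T=\exp\sqrt{\log N}$ satisfies (iii) whenever $\nu\ge N^c$ for some unknown $c>0$. To interpret $\nu$, note that
\begin{equation}\label{Rstar}
\mu-I_*=\min_{k,\ \alpha\ge0}\big\{\|f-\alpha P^kf\|^2+r\alpha^2t_k^2\big\}.
\end{equation}
This is the scale-free counterpart of $N\min_kS(k)$, which must also diverge under Assumption 3(ii) of LS. Divergence of $I_*$ says that some subset size gives a consistent estimator. We do not require $\mu$ to be of order $N$, or any subset size to be first-order efficient.

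\begin{theorem}\label{T2}
Under Assumption \ref{A2} there is a constant $C$ such that, for all large $N$,
\[
E(\wh\beta_w-\beta)^2-\frac{\se}{\mu}\le
\Big\{1+C(\log N)^C\Big(\frac1T+\frac T{\sqrt\nu}\Big)\Big\}
\Big\{\min_{k\in\mathcal K}\MSE(k)-\frac{\se}{\mu}\Big\}.
\]
The first factor on the right tends to one and the second is positive. The same holds with $\min_k\MSE(k)$ replaced by the smaller benchmark $E\min_kE[(\bar\beta_k-\beta)^2|\zeta]$.
\end{theorem}

The term $\se/\mu=\se H^{-1}/N$ is the efficiency bound. It is subtracted on both sides, so the theorem discriminates among first-order efficient estimators. With $k$ replaced by the trace, the proof applies to any list of at most $N$ nonzero positive semidefinite matrices. Nested projections and ridge smoothers can therefore be pooled with the CSA matrices, and $\wh\beta_w$ then competes with the best of them all.

\section{MSE under Particular Circumstances}

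\subsection{Homoskedastic Errors}

Let $H_k=f'P^kf/N$, with smallest eigenvalue $\theta_k>0$, and define
\[
S^*(k)=H_k^{-1}\Big[\su\su'\frac{(\tr P^k)^2}{N}+\se\frac{f'P^k(I-P_f)P^kf}{N}\Big]H_k^{-1}.
\]

\begin{corollary}\label{C1}
Let Assumption \ref{A1} hold with $E\eps_i^2=\se>0$ and $\sigma_i=\su\neq0$ fixed. Suppose that $\max_i\|f_i\|$, $\|H^{-1}\|$ and $\|H_k\|/\theta_k$ are at most $\bar C$. Then
\[
\frac{\|N\Omega(k)-\se H^{-1}-S^*(k)\|+N\tau_k\eta_k^2}{\tr S^*(k)}\le C\Big(\chi_k+\frac{\tr P^k}{N\theta_k}\Big),
\]
where
\[
\chi_k=\frac{\|P^k\|}{\theta_k\sqrt{N\tr S^*(k)}}\le C\frac{\|P^k\|}{\tr P^k}\le\frac C{\sqrt k}.
\]
\end{corollary}

Theorem 1 of LS follows. Their Assumptions 1 and 2 imply that $H_k-H\to_p0$ (their Lemma 2), and hence that the conditions of the corollary hold with probability approaching one. Since $(I-P_f)f=0$, we get $S^*(k)=S(k)+o_p(\tr S(k))$ as $k\to\infty$. Theorem \ref{T1}(i) then gives their conclusion, with $k^2/N\to0$ weakened to $k/N\to0$.

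When the subsets do not approximate $f$, the change from $H$ to $H_k$ matters. Take $d=d_1=1$ and orthogonal instruments. As LS observe, $P^k=(k/K)P^K$, so the estimator is the same for all $k$. Formula \eqref{LS} gives $S(k)=(k/K)^2S(K)$. In contrast, $\Omega(k)$ and $S^*(k)$ do not depend on $k$, and $\chi_k\le C/\sqrt K$ even at $k=1$.

\subsection{Near Ties between Subset Sizes}

We now examine the exact MSE of the rule of LS. Let $d=d_1=1$ and $\sigma_u^2=Eu_i^2$, and write $r=\su^2/\se$. We use the true values of $\se,\su,\sigma_u^2$ and $H$ as preliminary estimates, which their optimality theorem permits. Up to a positive factor, their sample criterion is then
\[
\wh S(k)=rk^2+\|(I-P^k)X\|^2+\sigma_u^2\big(2k-\|P^k\|^2\big)-\frac{\{X'(I-P^k)X-\sigma_u^2(N-k)\}^2}{\mu}.
\]
Let $\wh k$ minimize it over $1\le k\le K$.

\begin{theorem}\label{T3}
Let $(\eps_i,u_i)$ be i.i.d.\ nonsingular bivariate normal with mean zero and $\su\ne0$, and let $\beta$ be interior to $\mathcal B$. There is a sequence of nonrandom designs with $K=\lfloor N^{1/4}\rfloor$, bounded $f_i$, $H\to1$ and
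\[
\max_{i,k}P^k_{ii}\to0,\qquad\max_k\frac{f'(I-P^k)f}{N}\to0,\qquad\sum_k\frac1{NS(k)}\to0,
\]
along which $S(\wh k)/\min_kS(k)\to_p1$ but
\[
\frac{E(\bar\beta_{\wh k}-\beta)^2-\se/\mu}{\min_k\MSE(k)-\se/\mu}\longrightarrow1+\sqrt{\frac2\pi}\,\big|\mathrm{corr}(u_i,\eps_i)\big| .
\]
In these designs $\nu$ is of order $\sqrt N$, so Theorem \ref{T2} applies with $T=\exp\sqrt{\log N}$.
\end{theorem}

In this example $k=1$ and $k=K$ are nearly tied, and the first-stage error breaks the tie. Through endogeneity, the rule tends to choose $K$ in those samples where the sampling error of $\wh\beta_K$ has the same sign as its bias. The proof gives the same limit for the Mallows rule of Donald and Newey (2001), with true nuisance values and nested orthonormal instruments.

\appendix
\section{Proofs and Lemmas}

The letters $c,C$ denote positive constants that depend only on the constants in the assumptions. We write $a\lesssim b$ if $a\le C(\log N)^Cb$ for all large $N$, and $a=\tO(b)$ if $|a|\lesssim b$. These bounds are uniform in $k$.

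\subsection{Proof of Theorem \ref{T1}}

Write $A$ for the positive semidefinite matrix and drop the index $k$. Since $A^2\le(\tr A)A$ and $f'Af\le G$, we have $\eta^2\le\tau(d+\tau)\le C\tau$.

Let $L=\sqrt g\,G^{-1/2}$, which has operator norm one. Replace $(X,f,u)$ by $(XL,fL,uL)$. This preserves the moment bounds, $\tau$ and $\eta$, and it makes $G=gI$. In terms of the new variables, the original estimation error is $L\delta$ with $\delta=(X'AX)^{-1}X'A\eps$, and the original bias and approximate MSE are $Lb$ and $L\Omega L$. We work with the new variables, for which
\[
\eta^2=(\|Af\|^2+\|A\|^2)/g^2,\qquad \|A\|/g\le\tau,\qquad\|b\|\le C\tau .
\]
Then $\delta=(I+D)^{-1}(b+h)$, where $h=h_1+h_2$, $D=D_1+D_2$ and
\[
h_1=\frac{f'A\eps}g,\quad h_2=\frac{u'A\eps-Eu'A\eps}g,\quad
D_1=\frac{f'Au+u'Af}g,\quad D_2=\frac{u'Au-Eu'Au}g .
\]
Put $s_2=\|h_2\|+\|D_2\|$ and $s=\|h_1\|+\|D_1\|+s_2$.

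We use Theorem 2 of Whittle (1960). If $p\ge2$ and $\xi$ has independent mean-zero entries with bounded moments of order $2p$, then
\[
E|v'\xi|^{2p}\le C\|v\|^{2p},\qquad E|\xi'A\xi-E\xi'A\xi|^p\le C\|A\|^p .
\]
As $A$ is symmetric, polarization extends the second bound to bilinear forms. Hence $Es^2\le C\eta^2$ and $Es_2^2\le C\tau^2$. Under eight moments we also have $Es^4\le C\eta^4$.

Define
\[
Q=bb'+b(h-Db)'+(h-Db)b'+hh'-D_1h_1h_1'-h_1h_1'D_1 .
\]
We have $Eh=0$, $ED=0$ and $Ehh'=V$. In the triple sum $E[D_1h_1h_1']$ only terms with three equal indices survive, so it equals $\Gamma$. Thus $EQ=\Omega$.

If $s\le1/2$, then $(I+D)^{-1}=I-D+O(s^2)$, so
\[
\delta=b+h-Db-Dh+O(\tau s^2+s^3).
\]
Multiply out, and use $\tau\le\bar C$ and $\|Dhh'-D_1h_1h_1'\|\le Cs_2s^2$. This gives
\begin{equation}\label{pw}
\|\delta\delta'-Q\|\le C(\tau s^2+s_2s^2+s^4).
\end{equation}
Since $s=O_p(\eta)$, $s_2=O_p(\tau)$ and $\eta^2\le C\tau$, part (i) follows with $Q(k)=LQL$.

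For (ii), note that $\|L(\delta-b)\|\le Cs$ when $s\le1/2$. So there is $c_0\in(0,1/2]$ such that $\bar\beta=\wh\beta$ when $s\le c_0$. When $s>c_0$,
\[
\|\bar\beta-\beta\|^2+\|Q\|\le C(1+s^3)\le Cs^4.
\]
The right side of \eqref{pw} therefore bounds $\|(\bar\beta-\beta)(\bar\beta-\beta)'-LQL\|$ everywhere. By the Cauchy--Schwarz inequality its mean is at most $C(\tau\eta^2+\eta^4)\le C\tau\eta^2$. \qed

\subsection{Proof of Theorem \ref{T2}}

Let $\mathcal V$ consist of an orthonormal eigenbasis of $P^k$ and an orthonormal basis of $\mathrm{span}\{f,P^kf\}$, for each $k\in\mathcal K$. Then $|\mathcal V|\le N(N+2)$. Call a vector $\xi$ \emph{regular} if $|v'\xi|\le(2+|\gamma|)\log N$ for all $v\in\mathcal V$.

Put $x^\circ=f+\zeta=X-\gamma\eps$. Let $\mathcal E_0$ be the event $\max_{v\in\mathcal V}|v'\zeta|\le\log N$. Let $\mathcal E$ be the event that $\mathcal E_0$ holds and
\[
\max_{v\in\mathcal V}|v'\eps|\le\log N,\qquad|\eps'\eps-N\se|\le\sqrt N\log N,\qquad|\eps'x^\circ|\le\|x^\circ\|\log N .
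\]
Sub-Gaussian and chi-squared tail bounds give $P(\mathcal E^c)=O(N^{-10})$. All losses are bounded and $I_*\le\mu\le\bar CN$, so $\mathcal E^c$ contributes $o(I_*^{-2})$ to each MSE.

Let $M_k(x)$ be the MSE of $\bar\beta_k$ when $X=x+\gamma\eps$ with $x$ nonrandom. By independence, $M_k(x^\circ)=E[(\bar\beta_k-\beta)^2|\zeta]$. Put $M_*=E\min_kM_k(x^\circ)$, so that $M_*\le\min_k\MSE(k)$. It suffices to prove
\begin{equation}\label{goal}
E(\wh\beta_w-\beta)^2-M_*\lesssim\frac{T\sqrt\nu+\nu/T}{I_*^2},\qquad M_*-\frac{\se}\mu\gtrsim\frac\nu{I_*^2}.
\end{equation}

\medskip\noindent\emph{Step 1: infeasible weights.}
Work on $\mathcal E_0$ and evaluate $I_k,\kappa_k,w_k$ at $(x^\circ,r)$. Put $\bar I=\max_kI_k$ and $\Delta_k=\bar I-I_k$. The definition of $I_k$ gives $k/(x^{\circ\prime}P^kx^\circ)\le(rI_k)^{-1/2}$. So Lemma \ref{L1}(i) applies to every $k$ with $I_k\ge\bar I/4$. For such $k$, Lemma \ref{L3}(i)--(ii) yields
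\begin{equation}\label{Mk}
M_k(x^\circ)=\frac{\se}{\bar I}+\frac{\se\Delta_k}{\bar I I_k}+\tO\Big(\frac{\sqrt{\nu+\Delta_k}}{I_*^2}\Big).
\end{equation}
Let $j$ minimize $M_k(x^\circ)$. Then $M_j(x^\circ)\le2\se/\bar I\to0$, so case (ii) of Lemma \ref{L1} cannot hold for $j$. Case (i) gives $M_j(x^\circ)\ge\se/(2I_j)$, and hence $I_j\ge\bar I/4$. Thus \eqref{Mk} holds for $j$. Its second term absorbs the contribution of $\sqrt{\Delta_j}$ up to $\tO(I_*^{-2})$, so
\begin{equation}\label{low}
\min_kM_k(x^\circ)\ge\se/\bar I-\tO(\sqrt\nu/I_*^2).
\end{equation}
If $w_k>0$, then $\Delta_k\lesssim T\sqrt\nu$ and $I_k\ge\bar I/2$ by Lemma \ref{L3}(iv). By \eqref{Mk} and \eqref{low}, $M_k(x^\circ)$ then exceeds the minimum by $\tO(T\sqrt\nu/I_*^2)$.

Let $\beta^\circ=\sum_kw_k(x^\circ,r)\bar\beta_k$. Its weights depend only on $\zeta$, so Jensen's inequality gives
\begin{equation}\label{inf}
E(\beta^\circ-\beta)^2\le E\sum_kw_k(x^\circ,r)M_k(x^\circ)\le M_*+\tO(T\sqrt\nu/I_*^2).
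\end{equation}

\medskip\noindent\emph{Step 2: the excess MSE of the oracle.}
By Lemma \ref{L3}(i) and (iii), there is $\ell=C(\log N)^C$ such that, on $\mathcal E_0$,
\[
\bar I\le\ell I_*\qquad\text{and}\qquad\mu-\bar I\ge\nu/\ell-2f'\zeta.
\]
If $\mu>2\ell I_*$, then $E[1_{\mathcal E_0}/\bar I]-1/\mu\ge1/(4\ell I_*)\gtrsim\nu/I_*^2$. Otherwise use the tangent bound $1/\bar I\ge1/\mu+(\mu-\bar I)/\mu^2$. Since $Ef'\zeta=0$ and $E(f'\zeta)^2\le C\mu$, it gives
\[
E[1_{\mathcal E_0}/\bar I]-\frac1\mu\ge\frac{\nu/\ell-o(1)}{\mu^2}\gtrsim\frac\nu{I_*^2}.
\]
Together with \eqref{low}, this proves the second part of \eqref{goal}.

\medskip\noindent\emph{Step 3: feasible weights.}
Work on $\mathcal E$. There $u$ and $\eps$ are regular, $\|x^\circ\|^2\lesssim N$ and $r/2\le X'X/N\lesssim1$. Evaluate the criterion at $(X,X'X/N)$ and put $p=\alpha_{\wt k}P^{\wt k}X$. The preliminary error is $\wt\delta=\wh\beta_{\wt k}-\beta=\eps'p/I_{\wt k}$. Lemma \ref{L2} and \eqref{id} give $|\eps'p|\lesssim I_{\wt k}^{1/2}$. Hence $|\wt\delta|\lesssim I_*^{-1/2}$ by Lemma \ref{L3}(i).

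Since $\wt\eps=\eps-X\wt\delta$, we have $\wt\eps'\wt\eps/N=\se+\tO(I_*^{-1/2})$ and $X'\wt\eps/N=\gamma\se+\tO(I_*^{-1/2})$. So $\wt\gamma-\gamma$ and $\wt r-r$ are $\tO(I_*^{-1/2})$. With $\wt c=1+\wt\gamma\wt\delta$,
\[
\wt x=\wt c\,(x^\circ+\phi\eps),\qquad\phi=\gamma-\wt\gamma/\wt c .
\]
The weights are invariant under $(x,\rho)\mapsto(\wt cx,\wt c^{\,2}\rho)$. Therefore $w_k(\wt x,\wt r)=w_k(x^\circ+\phi\eps,r_1)$, where $r_1=\wt r/\wt c^{\,2}$ and $|\phi|+|r_1-r|\lesssim I_*^{-1/2}$.

We can now apply Lemma \ref{L4}. Every $\wh\beta_k$ that receives weight in $\wh\beta_w$ or $\beta^\circ$ lies within $\tO(I_*^{-1/2})$ of $\beta$, and so equals $\bar\beta_k$. Both weight vectors sum to one, so the common term $h$ of that lemma cancels and
\[
|\wh\beta_w-\beta^\circ|\lesssim\frac{\sqrt{\nu/I_*}}{T}\cdot\frac{\sqrt\nu}{I_*}.
\]
It follows that $|(\wh\beta_w-\beta)^2-(\beta^\circ-\beta)^2|\lesssim\nu/(TI_*^2)$ on $\mathcal E$. With \eqref{inf}, this proves the first part of \eqref{goal}. \qed

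\subsection{Proof of Theorem \ref{T3}}

\emph{The design.}
Take orthonormal vectors $e_0,\dots,e_{K-1}$ with entries $O(N^{-1/2})$, for example from the discrete cosine basis. Write $e_*=e_{K-1}$ and $a=\sqrt rK$. Set $f=\sqrt Ne_0+ae_*$, so that $\mu=N+a^2$ and $\se a^2=\su^2K^2$. For $\omega>0$, let the $j$th instrument be
\[
e_0+\omega\sum_{l=1}^{K-2}j^le_l+\omega^2j^{K-1}e_*,\qquad j=1,\dots,K .
\]
Vandermonde matrices are nonsingular, so the instruments have the same span as $e_0,\dots,e_{K-1}$.

In a subset of size $k<K$, subtract one member from the others and divide the differences by $\omega$. As $\omega\to0$, the resulting vectors converge to $e_0$ and $k-1$ linearly independent vectors in $\mathrm{span}\{e_1,\dots,e_{K-2}\}$. Let $\Pi$ be the projection on this span. Then $P^k\to e_0e_0'+B_k$, where
\[
\tr B_k=k-1,\qquad0\le B_k\le\Pi\quad(k<K),\qquad B_K=\Pi+e_*e_*' .
\]
We first prove the theorem for these limiting matrices.

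For $k<K$ we have $P^kf=\sqrt Ne_0$, and $P^Kf=f$. Hence
\begin{equation}\label{Sex}
NH^2S(k)=\su^2(k^2+K^2N/\mu)\quad(k<K),\qquad NH^2S(K)=\su^2K^2 .
\end{equation}
Also $P^k_{ii}=O(K/N)$ and $f'(I-P^k)f\le a^2$, so the design conditions hold. The expression in \eqref{Rstar} is at least $a^2$ for $k<K$ and at least $\min\{\mu,a^2\}/2$ for $k=K$. It equals $a^2+3r$ at $k=\alpha=1$. So $\nu$ is of order $K^2$.

\medskip\noindent\emph{The selected size.}
Write $u_0=e_0'u$ and $u_*=e_*'u$, and define $\eps_0,\eps_*$ likewise. By tail bounds for Gaussian linear and quadratic forms, all $\tO$ bounds below hold outside an event whose probability is smaller than every power of $1/N$. This event is negligible in the expectations that follow, because the loss is bounded and the approximating variables have polynomially bounded moments.

The expression in braces in $\wh S(k)$ is $J+\tO(K^2)$, where $J=u'u-N\sigma_u^2=\tO(\sqrt N)$. As $K^2\le\sqrt N$, its square divided by $\mu$ is $J^2/\mu+\tO(1)$. Up to a term that does not depend on $k$,
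\begin{align*}
\wh S(k)&=rk^2-X'(2B_k-B_k^2)X+\sigma_u^2\tr(2B_k-B_k^2)+\tO(1)\\
&=\begin{cases}rk^2+\tO(\sqrt K),&k<K,\\-2au_*+\tO(\sqrt K),&k=K.\end{cases}
\end{align*}
Thus either $\wh k=K$ or $\wh k^2\lesssim\sqrt K$, and \eqref{Sex} gives $S(\wh k)/\min_kS(k)\to_p1$. Moreover, the events $\{\wh k=K\}$ and $\{u_*>0\}$ differ with probability $\tO(K^{-1/2})$.

\medskip\noindent\emph{The exact MSE.}
Put $X_0=\sqrt N+u_0$, $U_k=X'B_k\eps=\tO(K)$ and $W_k=X'B_kX=\tO(K^2)$. Then $\wh\beta_k-\beta=(X_0\eps_0+U_k)/(X_0^2+W_k)$. Expanding the ratio gives
\[
(\bar\beta_k-\beta)^2=\frac{\eps_0^2}N+\frac{2\eps_0U_k-2\eps_0^2u_0}{N^{3/2}}+\frac{U_k^2-2\eps_0^2W_k}{N^2}+\tO\Big(\frac K{N^2}\Big).
\]
Since $(I-P^k)e_0=0$ and $B_ke_0=0$, the collection $(\wh S(k),U_k,W_k)_{k\le K}$ is independent of $(\eps_0,u_0)$. Also $\se/\mu=\se/N-\su^2K^2/N^2+O(N^{-2})$. So, whether $j$ is a fixed size or $j=\wh k$,
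\begin{equation}\label{ex}
N^2\{E(\bar\beta_j-\beta)^2-\se/\mu\}=\su^2K^2+EY_j+\tO(K),\qquad Y_k=U_k^2-2\se W_k .
\end{equation}
For $k<K$, both $U_k$ and $W_k$ are $\tO(k)$, and $Y_1=0$. For $k=K$, we have $U_K=a\eps_*+\su K+\tO(\sqrt K)$ and $W_K=a^2+\tO(K)$. Therefore
\[
Y_K=a^2(\eps_*^2-\se)+2a\su K\eps_*+\tO(K^{3/2}).
\]
It follows that $\min_kEY_k=o(K^2)$.

On $\{\wh k<K\}$ we have $Y_{\wh k}=\tO(K)$. By symmetry, $E[(\eps_*^2-\se)1\{u_*>0\}]=0$. Also $E[\eps_*1\{u_*>0\}]=\su/(\sigma_u\sqrt{2\pi})$. Hence
\[
EY_{\wh k}=\frac{2a\su^2K}{\sigma_u\sqrt{2\pi}}+o(K^2)=\su^2K^2\Big\{\sqrt{2/\pi}\,|\mathrm{corr}(u_i,\eps_i)|+o(1)\Big\}.
\]
Substitution in \eqref{ex} gives the stated limit. Nested projections on $e_0,\dots,e_{k-1}$ also have the form $e_0e_0'+B_k$. For them the Donald--Newey criterion is $\wh S(k)$ without its last term, so the same calculation applies.

\medskip\noindent\emph{Positive $\omega$.}
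Fix $N$. In the limiting design, $\wh S(k)-\wh S(l)$ is a polynomial in $X$ with quartic part
\[
X'(P^k-P^l)X\cdot X'(2I-P^k-P^l)X/\mu .
\]
This is nonzero for $k\ne l$, so ties have probability zero. Consequently $\wh k$ and all $\bar\beta_k$ converge almost surely as $\omega\to0$, and the MSEs converge by bounded convergence. Choose $\omega=\omega_N$ so small that the MSEs, $P^k$, $S(k)$ and $\nu$ are within $N^{-3}$ of their limits, and that $\wh k$ differs from its limit with probability at most $1/N$. All conclusions carry over. \qed

\subsection{Proof of Corollary \ref{C1}}

The first inequality is unaffected by rescaling $P^k$, so we use $A=P^k/\theta_k$. Put
\[
F=f'Af,\qquad\kappa=\tr A,\qquad v=(I-P_f)Af,\qquad R=N\tr S^*(k).
\]
Then $NI\le F\le\bar CNI$, so $R$ is of exact order $\kappa^2+\|v\|^2$. This gives the bounds on $\chi_k=\|A\|/\sqrt R$. Since $F\le\|A\|f'f$, we also have $c\le\|A\|\le\kappa\le C\sqrt R$.

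The rows $a_i$ of $Af=f(f'f)^{-1}F+v$ satisfy $\|a_i\|\le C+\|v_i\|\le C\sqrt R$. Moreover,
\[
\|Af\|^2\le C\min\{N+R,\ N\|A\|\}.
\]
It follows that
\begin{align*}
\|\Var(X'A\eps)-\se f'A^2f\|&\le C\Big(\sum_iA_{ii}\|a_i\|+\|A\|^2\Big)\le C\|A\|\sqrt R,\\
N^2\|\Gamma\|&\le CN^{-1}\max_i\|a_i\|\,\|Af\|^2\le C\|A\|\sqrt R,\\
N^2\tau\eta^2&\le C\kappa(N+R)/N .
\end{align*}
Next, $G\ge F$ and $\|G^{-1}-F^{-1}\|\le C\kappa/N^2$. Replacing $G$ by $F$ in $N^2G^{-1}(\se f'A^2f+\kappa^2\su\su')G^{-1}$ therefore costs at most $C\kappa(N+R)/N$. Since $f'A^2f=F(f'f)^{-1}F+v'v$, the resulting matrix equals $N\{\se H^{-1}+S^*(k)\}$. The errors add up to at most $C(\|A\|\sqrt R+\kappa R/N)$. Division by $R$ completes the proof. \qed

\subsection{Lemmas}

Assumption \ref{A2} is in force. The function $M_k$, the set $\mathcal V$ and regular vectors are defined in the proof of Theorem \ref{T2}. We use two facts that follow directly from the definitions. First, $I_k(x,\rho)$ is the maximum over $\alpha\ge0$ of
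\[
F_k(\alpha;x,\rho)=2\alpha x'P^kx-\alpha^2(\|P^kx\|^2+\rho t_k^2),
\]
attained at $\alpha_k$. Second, with $p_k=\alpha_kP^kx$,
\begin{equation}\label{id}
I_k=x'p_k=\|p_k\|^2+\rho\kappa_k^2 .
\end{equation}

\begin{lemma}\label{L1}
There are constants $c_1,c_2,C>0$ such that the following hold for all $x$ and $k$, with $I_k,\kappa_k$ evaluated at $(x,r)$.
\begin{enumerate}
\item[(i)] If $k\le c_1x'P^kx$, then $|M_k(x)-\se/I_k|\le\min\{C\kappa_k/I_k^2,\ \se/(2I_k)\}$.
\item[(ii)] Otherwise $M_k(x)\ge c_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $\tau=k/x'P^kx$ and apply Theorem \ref{T1}(ii) with $f=x$ and $u=\gamma\eps$. Here $G_k=(1+r\tau)x'P^kx$, $b_k=\gamma\se k/G_k$ and $\Gamma_k=0$. The condition on $\mathcal B$ holds if $c_1$ is small. By normality, $\Var(X'P^k\eps)=\se(\|P^kx\|^2+2r\|P^k\|^2)$. Hence
\[
\Omega(k)=\frac{\se}{I_k(1+r\tau)^2},\qquad\eta_k^2\le \frac C{I_k},\qquad\tau_k\le\tau .
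\]
So $|M_k(x)-\se/I_k|\le C\tau/I_k$. Both bounds follow, since $\tau\le\kappa_k/I_k$ and $\tau\le c_1$.

(ii) We have $E(\eps'P^k\eps)^2\le3\sigma_\eps^4k^2$. By the Paley--Zygmund inequality, $\eps'P^k\eps\ge\se k/2$ with probability at least $1/12$. Replacing $\eps$ by $-\eps$ preserves this event and reverses the sign of $x'P^k\eps$. Hence $|X'P^k\eps|\ge|\gamma|\se k/2$ with probability at least $1/24$. By Markov's inequality, $0<X'P^kX\le48(c_1^{-1}+r)k$ with probability at least $47/48$. So $|\wh\beta_k-\beta|\ge c$ with probability at least $1/48$. As $\beta$ is interior to $\mathcal B$, the same holds for $\bar\beta_k$ with a smaller $c$.
\end{proof}

\begin{lemma}\label{L2}
Let $\xi,\wt\xi$ be regular and $\alpha\ge0$. Put $B=\alpha P^k$, $\kappa=\alpha t_k$ and $p=B(f+\xi)$. Then
\[
|\wt\xi'B\xi|+\|B\xi\|\lesssim\kappa,\qquad|\wt\xi'p|\lesssim\|p\|+\kappa,\qquad|\wt\xi'(p-f)|\lesssim\|p-f\|+\kappa .
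\]
\end{lemma}

\begin{proof}
Expansion in the eigenbasis gives $|\wt\xi'B\xi|\lesssim\tr B\le\kappa$ and $\|B\xi\|\lesssim\|B\|\le\kappa$. For $v\in\mathrm{span}\{f,P^kf\}$ we have $|\wt\xi'v|\lesssim\|v\|$. Apply this to $v=Bf$ and $v=Bf-f$, and use $p=Bf+B\xi$.
\end{proof}

From now on, let $\bar f=f$ if $I_*\ge\mu/2$ and $\bar f=0$ otherwise. In both cases $\|\bar f\|^2\le2I_*$.

\begin{lemma}\label{L3}
Let $x=f+\xi$ with $\xi$ regular, and let $1\lesssim\rho\lesssim1$. Evaluate all quantities at $(x,\rho)$, and put $\bar I=\max_kI_k$ and $\Delta_k=\bar I-I_k$. For large $N$:
\begin{enumerate}
\item[(i)] $I_*\lesssim\bar I\lesssim I_*$;
\item[(ii)] $\|p_k-\bar f\|^2+\kappa_k^2\lesssim\nu+\Delta_k$;
\item[(iii)] $\mu+2f'\xi-\bar I\gtrsim\nu$;
\item[(iv)] if $q_k\le1$, then $\Delta_k\lesssim T\sqrt\nu$ and $\Delta_k\le\min\{\nu,\bar I/2\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Lemma \ref{L2}, $x'P^kx\lesssim f'P^kf+t_k$ and $\|P^kf\|+t_k\lesssim\|P^kx\|+t_k$. So
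\[
I_k(x,\rho)^{1/2}\lesssim I_k(f,r)^{1/2}+1.
\]
The same holds with $(x,\rho)$ and $(f,r)$ exchanged. The claim follows because $I_*\ge\nu$ exceeds every power of $\log N$.

(ii) and (iii). For any $k$ and $\alpha\ge0$, use the notation of Lemma \ref{L2} and put
\[
Z=\|p-f\|^2+\rho\kappa^2,\qquad Z_0=\|Bf-f\|^2+r\kappa^2,\qquad m=\mu+2f'\xi .
\]
By that lemma, $Z\lesssim Z_0\lesssim Z$. By \eqref{Rstar}, the minimum of $Z_0$ over $(k,\alpha)$ is $\mu-I_*\ge\nu$. Expanding the square gives
\[
m-F_k(\alpha;x,\rho)=Z-2\xi'(p-f)=Z+\tO(\sqrt Z).
\]
Since $Z\gtrsim\nu$, this lies between $Z/2$ and $2Z$. Minimizing over $(k,\alpha)$ yields
\[
\mu-I_*\lesssim m-\bar I\lesssim\mu-I_*,
\]
which proves (iii). At $\alpha=\alpha_k$ we get $Z\le2(m-I_k)\lesssim\mu-I_*+\Delta_k$. This is (ii) when $\bar f=f$, because then $\nu=\mu-I_*$. When $\bar f=0$ we have $\nu=I_*$, and (ii) follows from \eqref{id} and (i).

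(iv) In the definition of $q_k$, take $l$ with $\Delta_l=0$. By (ii), $\Delta_k\lesssim T\sqrt{\nu+\Delta_k}$. If $\Delta_k>\nu$, this gives $\nu\lesssim T^2$, contrary to Assumption \ref{A2}(iii). So $\Delta_k\le\nu$ and $\Delta_k\lesssim T\sqrt\nu$. Finally, $\bar I\gtrsim\nu$ implies $\Delta_k/\bar I\to0$.
\end{proof}

\begin{lemma}\label{L4}
Suppose that $|v'\zeta|$ and $|v'\eps|$ are at most $\log N$ for all $v\in\mathcal V$, and that $|\phi|+|r_1-r|\lesssim I_*^{-1/2}$. Then
\[
\sum_k|w_k(x^\circ+\phi\eps,r_1)-w_k(x^\circ,r)|\lesssim\frac{\sqrt{\nu/I_*}}T .
\]
Moreover, there is a number $h=\tO(I_*^{-1/2})$ such that $|\wh\beta_k-\beta-h|\lesssim\sqrt\nu/I_*$ for every $k$ with positive weight in either vector.
\end{lemma}

\begin{proof}
For $s\in[0,1]$ put $\xi_s=\zeta+s\phi\eps$, $x_s=f+\xi_s$ and $\rho_s=r+s(r_1-r)$. Lemma \ref{L3} applies at each $(x_s,\rho_s)$. A dot denotes $d/ds$, and $B=\alpha_kP^k$.

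Consider a $k$ with $\Delta_k\le\min\{\nu,\bar I/2\}$ at $s$, so that $\|p_k-\bar f\|+\kappa_k\lesssim\sqrt\nu$. Differentiating $F_k$ at its maximizer gives
\[
\dot I_k=2\phi\,\eps'(2p_k-Bp_k)-\dot\rho\kappa_k^2 .
\]
If $\bar f=f$, we use the identity
\[
2p_k-Bp_k-f=(p_k-f)+B\xi_s-B(p_k-f).
\]
For either value of $\bar f$, we have $|\eps'B(p_k-\bar f)|\le\|B\eps\|\|p_k-\bar f\|\lesssim\kappa_k\sqrt\nu$. Lemma \ref{L2} bounds $\eps'(p_k-\bar f)$ and $\eps'B\xi_s$ by $\tO(\sqrt\nu)$. Since also $\kappa_k^2\lesssim\kappa_k\sqrt\nu$,
\begin{equation}\label{dI}
|\dot I_k-2\phi\,\eps'\bar f|\lesssim(1+\kappa_k)\sqrt{\nu/I_*}.
\end{equation}
Logarithmic differentiation, Lemma \ref{L2} and \eqref{id} give
\begin{equation}\label{dk}
\frac{\dot\kappa_k}{\kappa_k}=\frac{2\phi\,\eps'(p_k-Bp_k)-\dot\rho\kappa_k^2}{I_k}=\tO(I_*^{-1/2}).
\end{equation}

Each $q_k$ is a maximum of finitely many smooth functions of $s$. It is therefore Lipschitz, and almost everywhere its derivative is that of a term $l$ attaining the maximum. Such an $l$ has $I_l\ge I_k$, because $q_k\ge0$. If $q_k\le1$, Lemma \ref{L3}(iv) shows that \eqref{dI} and \eqref{dk} apply to both $k$ and $l$. The term $2\phi\eps'\bar f$ cancels in $\dot I_l-\dot I_k$, so
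\[
|\dot q_k|\lesssim\frac{\sqrt{\nu/I_*}}T+I_*^{-1/2}\lesssim\frac{\sqrt{\nu/I_*}}T .
\]
Let $\psi_k=(N^{1-q_k}-1)_+$. Almost everywhere,
\[
|\dot\psi_k|\le(\psi_k+1)|\dot q_k|1\{q_k\le1\}\log N.
\]
Also $\sum_k\psi_k\ge N-1$ and $|\mathcal K|\le N$. Hence
\[
\sum_k|\dot w_k|\le\frac{2\sum_k|\dot\psi_k|}{\sum_k\psi_k}\lesssim\frac{\sqrt{\nu/I_*}}T .
\]
Integration over $s$ proves the first claim.

For the second claim, let $\bar I_s$ be the value of $\bar I$ at $s$, and take $h=\eps'\bar f/\bar I_0$. We have $|\eps'\bar f|\lesssim\sqrt{I_*}$, so $h=\tO(I_*^{-1/2})$. Applying \eqref{dI} to the maximizing sizes gives $|\bar I_1-\bar I_0|\lesssim\sqrt\nu$.

Suppose $w_k>0$ at $s\in\{0,1\}$, and write $X=x_s+\gamma_s\eps$ with $\gamma_s=\gamma-s\phi$. Lemmas \ref{L2} and \ref{L3} give
\begin{align*}
X'B\eps&=\eps'p_k+\gamma_s\eps'B\eps=\eps'\bar f+\tO(\sqrt\nu),\\
X'BX&=I_k+2\gamma_s\eps'p_k+\gamma_s^2\eps'B\eps=I_k+\tO(\sqrt{I_*}).
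\end{align*}
Thus $X'BX\gtrsim I_*$ and $|X'BX-\bar I_0|\lesssim\nu+\sqrt{I_*}$. Since $\wh\beta_k-\beta=X'B\eps/X'BX$ and $1\le\nu\le I_*$,
\[
|\wh\beta_k-\beta-h|\lesssim\frac{\sqrt\nu}{I_*}+\frac{\sqrt{I_*}(\nu+\sqrt{I_*})}{I_*^2}\lesssim\frac{\sqrt\nu}{I_*}.\qedhere
\]
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Buckland, S. T., K. P. Burnham and N. H. Augustin (1997). Model selection: an integral part of inference. \emph{Biometrics} 53, 603--618.
\item Carrasco, M. (2012). A regularization approach to the many instruments problem. \emph{Journal of Econometrics} 170, 383--398.
\item Chao, J. C. and N. R. Swanson (2007). Alternative approximations of the bias and MSE of the IV estimator under weak identification with an application to bias correction. \emph{Journal of Econometrics} 137, 515--555.
\item Donald, S. G., G. W. Imbens and W. K. Newey (2009). Choosing instrumental variables in conditional moment restriction models. \emph{Journal of Econometrics} 152, 28--36.
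\item Donald, S. G. and W. K. Newey (2001). Choosing the number of instruments. \emph{Econometrica} 69, 1161--1191.
\item Kleibergen, F. (2002). Pivotal statistics for testing structural parameters in instrumental variables regression. \emph{Econometrica} 70, 1781--1803.
\item Kuersteiner, G. and R. Okui (2010). Constructing optimal instruments by first-stage prediction averaging. \emph{Econometrica} 78, 697--718.
\item Lee, S. and Y. Shin (2021). Complete subset averaging with many instruments. \emph{Econometrics Journal} 24, 290--314. Numbering follows arXiv:1811.08083, version of August 2020.
\item Leeb, H. and B. M. P\"otscher (2005). Model selection and inference: facts and fiction. \emph{Econometric Theory} 21, 21--59.
\item Leung, G. and A. R. Barron (2006). Information theory and mixing least-squares regressions. \emph{IEEE Transactions on Information Theory} 52, 3396--3410.
\item Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. \emph{Annals of Statistics} 15, 958--975.
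\item Ma, Y., M. Navjeevan and B. Salahub (2026). Choosing the dictionary and penalty for IV-LASSO. arXiv:2609.07033.
\item Moreira, M. J. (2003). A conditional likelihood ratio test for structural models. \emph{Econometrica} 71, 1027--1048.
\item Nagar, A. L. (1959). The bias and moment matrix of the general $k$-class estimators of the parameters in simultaneous equations. \emph{Econometrica} 27, 575--595.
\item Okui, R. (2011). Instrumental variable estimation in the presence of many moment conditions. \emph{Journal of Econometrics} 165, 70--86.
\item Phillips, G. D. A. and G. Liu-Evans (2021). The robustness of the 2SLS mean squared error to non-normal disturbances. University of Liverpool Working Paper in Economics 202117.
\item Sargan, J. D. (1974). The validity of Nagar's expansion for the moments of econometric estimators. \emph{Econometrica} 42, 169--176.
\item Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. \emph{Theory of Probability and Its Applications} 5, 302--305.
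\end{list}

\end{document}
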